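Claude

*Autonomous unpublished manuscript*

*Research article*

# The worst-case iteration exponent of an outer space algorithm for sums of $q$ affine fractional functions with a unique minimizer is $q-\Theta(\log q)$

**Abstract:** The outer space branch-and-reduction algorithm of Li, Feng, Jiao and Shang minimizes a sum of $q$ affine fractional functions over a polytope by branching on the reciprocals of the denominators. On a fixed instance it takes $O(\epsilon^{-q})$ iterations as the tolerance $\epsilon$ tends to zero. We determine how far this exponent falls when the optimal set is small. If the optimal set has codimension $\kappa$ in the outer space, the worst-case exponent is $q-\Theta(\log(1+\kappa))$. With a unique minimizer it is $q-\Theta(\log q)$. The upper bound rests on a rigidity theorem: outside a small set of nearly critical points, all but a few ratios are nearly constant. The lower bound holds for every rectangular branching rule. If the unique minimizer is strictly complementary, the exponent is at most $9q/10-1/2$. For $q\ge19$ it can still exceed $(q-1)/2$, the worst value when the minimizer is also nondegenerate. All constant factors in the iteration counts depend on the instance.

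**Keywords:** sum of affine fractional functions; branch-and-reduction; lower bound; cluster problem; computational complexity

**Mathematics Subject Classification:** 90C26, 90C32, 90C60

## 1. Introduction

We consider the problem

$$\text{(SAFFP)}:\begin{cases} v=\min\ F(z)=\sum\limits_{m=1}^q r_m(z),\qquad r_m(z)=\dfrac{h_m(z)}{g_m(z)},\\ \text{s.t.}\ \ z\in\Lambda=\{z\in R^n\mid Az\le b,\ z\ge0\},\end{cases}$$

where $h_m(z)=\sum_j h_{mj}z_j+d_m$ and $g_m(z)=\sum_j g_{mj}z_j+f_m$. The set $\Lambda$ is nonempty and compact, and each $g_m$ is positive on it. We write $g=(g_1,\dots,g_q)$ and denote the set of global minimizers by $Z^*$.

Applications of the SAFFP are surveyed in [2], and the problem is NP-hard [3]. Global methods include branch-and-bound algorithms [1, 4–7] and approximation schemes for fixed $q$ [8, 9]. Li, Feng, Jiao and Shang [1] branch on the reciprocals $1/g_m(z)$. They obtain an iteration bound of order $\epsilon^{-q}$ by counting all cells of a fine partition, although their algorithm refines only the cells that are nearly optimal.

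Two general theories take this localization into account. Work on the cluster problem [10–12] counts cells near a minimizer under growth conditions such as second-order sufficiency. Work on Lipschitz optimization [13–15] expresses the cost through covering numbers of nearly optimal sets. When only uniqueness of the minimizer is assumed, these numbers can be estimated by effective Łojasiewicz inequalities [16, 17]. For the SAFFP, that route lowers the exponent $q$ by an amount exponentially small in $q$. To our knowledge, the true size of the saving has not been determined.

In this article we determine it up to an absolute factor. Let $N(\epsilon)$ be the number of iterations of the algorithm of [1] on a fixed instance. We call
$$\limsup_{\epsilon\to0}\ \frac{\ln(N(\epsilon)+1)}{\ln(1/\epsilon)}$$
the *exponent* of the instance. Put $\kappa=q-\dim g(Z^*)$. Theorems 5 and 7 show that the supremum of the exponents, over instances with given $q$ and $\kappa$, lies between

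$$q-12\ln(1+\kappa)\qquad\text{and}\qquad q-\frac{\ln(1+\kappa)}{2000}.$$

The same bounds, with $\kappa=q$, hold for the class of instances with a unique minimizer. Theorems 6 and 8 show that adding strict complementarity makes the saving linear in $q$, but does not in general recover the exponent of the nondegenerate case. Our lower bounds concern branching on the denominators. They do not apply to methods that branch on other quantities.

Section 2 reduces the iteration count to a covering problem. Section 3 proves the rigidity theorem and the upper bounds. Section 4 constructs the examples, and Section 5 concludes.

## 2. Affine relaxation and the equivalent covering problem

Throughout, $c,C>0$ and the constants in $O(\cdot)$ may depend on the instance, but not on the small parameters $\epsilon,\delta,\eta$. Let $\sigma(z)=(1/g_1(z),\dots,1/g_q(z))$, and let $S^0$ be the smallest rectangle containing $\sigma(\Lambda)$. Put

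$$h_m^+(z)=\sum_{h_{mj}>0}h_{mj}z_j,\qquad h_m^-(z)=\sum_{h_{mj}<0}|h_{mj}|z_j,\qquad l_m^0=\min_{\Lambda}h_m,$$

and define $g_m^\pm$ in the same way. For a rectangle $S=\prod_m[\underline s_m,\overline s_m]\subseteq S^0$, let $\Delta(S)$ be the length of its longest edge. The affine relaxation problem of [1] is

$$\text{ARP}(S):\begin{cases}LB(S)=\min\ \Psi(z,s)=\sum\limits_{m=1}^q\big(\underline s_mh_m^+(z)-\overline s_mh_m^-(z)+d_ms_m\big)\\ \text{s.t.}\ \ \underline s_mg_m^+(z)-\overline s_mg_m^-(z)+f_ms_m\le1,\quad m=1,\dots,q,\\ \qquad \overline s_mg_m^+(z)-\underline s_mg_m^-(z)+f_ms_m\ge1,\quad m=1,\dots,q,\\ \qquad z\in\Lambda,\ s\in S.\end{cases}$$

We set $LB(S)=+\infty$ if this problem is infeasible. If $z\in\Lambda$ and $\sigma(z)\in S$, then $(z,\sigma(z))$ is feasible. Moreover,

$$\sum_m s_mh_m(z)-\Psi(z,s)=\sum_m\big[(s_m-\underline s_m)h_m^+(z)+(\overline s_m-s_m)h_m^-(z)\big]\ge0.\tag{1}$$

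The algorithm keeps a list of rectangles, initially $\{S^0\}$. Its upper bound $UB$ is the least value of $F$ at the relaxation solutions computed so far. After solving ARP$(S^0)$, it repeats the following steps.

**Step 1.** Discard all rectangles with $LB(S)\ge UB-\epsilon$. Stop if none remains.

**Step 2.** Select a rectangle with the least $LB$, and bisect its longest edge.

**Step 3.** Apply the region reduction to both halves, solve their relaxations, and update $UB$.

The region reduction [1, Theorem 2] shrinks or deletes a rectangle. We use only the following consequence of its formulas: every point $s$ that it removes satisfies

$$\sum_m l_m^0s_m>UB\ge v.\tag{2}$$

**Theorem 1.** Every feasible point $(z,s)$ of ARP$(S)$ satisfies
$$\|\sigma(z)-s\|\le C\Delta(S),\qquad |F(z)-\Psi(z,s)|\le C\Delta(S).$$

*Proof.* Both $1$ and $s_mg_m(z)$ lie between the left sides of the two constraints with index $m$. These differ by $(\overline s_m-\underline s_m)(g_m^+(z)+g_m^-(z))\le C\Delta(S)$. Division by $g_m(z)$ gives the first estimate. The second follows from the first and (1). □

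Let $E_\delta=\{z\in\Lambda\mid F(z)\le v+\delta\}$, and let $M(\delta)$ be the least number of cubes of side $\delta$ that cover $g(E_\delta)$. Replacing $g$ by $\sigma$ changes $M$ by at most a constant factor. The next theorem adapts the principle of [13–15] to the present algorithm, whose reduced rectangles may be arbitrarily thin.

**Theorem 2.** **(i)** If $M(\delta)=O(\delta^{-\alpha})$ with $\alpha>0$, then $N(\epsilon)=O(\epsilon^{-\alpha})$. If $M$ is bounded, then $N(\epsilon)=O(\ln(1/\epsilon))$.

**(ii)** Suppose that

(a) $h_m^++h_m^->0$ on $\Lambda$ for every $m$;

(b) $\sum_m l_m^0\sigma_m(z)\le v$ on a neighborhood of $Z^*$ in $\Lambda$.

Then $N(\epsilon)+1\ge cM(\epsilon)$ for small $\epsilon$. This remains true if Step 2 chooses the rectangle, the edge and the cutting point arbitrarily.

*Proof.* (i) Let $z^*\in Z^*$. By (2), the reduction never removes $\sigma(z^*)$. So this point lies either in a listed rectangle, which has $LB\le v$, or in a discarded one, which forces $UB-\epsilon\le v$. In both cases the selected rectangle $S$ has $LB(S)\le v$.

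Apply Theorem 1 to the computed solution of ARP$(S)$. It gives $\epsilon<UB-LB(S)\le C\Delta(S)$. It also shows that if $\delta/2<\Delta(S)\le\delta$, then $S$ meets the $C\delta$-neighborhood of $\sigma(E_{C\delta})$. This neighborhood is covered by $O(M(C\delta))$ cubes of side $\delta$.

Fix one such cube. The bisected rectangles that meet it and have $\Delta>\delta/2$ form a subtree of the search tree. If a node has two children in this subtree, its cutting hyperplane meets the cube. Along a path of the subtree, any two cuts in the same coordinate are more than $\delta/4$ apart. Indeed, the later cut is the midpoint of an edge longer than $\delta/2$ whose interior avoids the earlier cut. Hence each path has at most $4q$ nodes with two children, and the subtree has at most $16^q$ leaves.

Each path also has at most $q$ nodes with $\delta/2<\Delta\le\delta$, since bisecting such a node reduces the number of edges longer than $\delta/2$. Thus $O(M(C\delta))$ bisected rectangles have $\delta/2<\Delta\le\delta$. Summing over $\delta=2^{-i}\Delta(S^0)>\epsilon/C$ proves (i).

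(ii) Let $\epsilon$ be small and $z\in E_\epsilon$. By (b) and (2), the reduction never removes $\sigma(z)$. At termination this point therefore lies in one of at most $N(\epsilon)+1$ discarded rectangles $S$, and $LB(S)\ge v-\epsilon$. By (1) and (a),

$$2\epsilon\ge F(z)-\Psi(z,\sigma(z))\ge c\sum_m\min\{\sigma_m(z)-\underline s_m,\ \overline s_m-\sigma_m(z)\}.$$

So $\sigma(z)$ is within $C\epsilon$ of one of the $2^q$ vertices of $S$, and $M(\epsilon)\le C(N(\epsilon)+1)$. □

**Remark 1.** Condition (b) holds if, at each minimizer, some numerator exceeds its minimum $l_m^0$. Condition (a) can always be arranged. Translate $\Lambda$ into the open positive orthant, and add $z_0-1$ to each constant numerator, where $z_0$ is a new variable fixed at $1$. This changes neither $M$ nor (b). Problems 1 and 2 below are understood in this form.

**Remark 2.** Theorem 2 confirms the order $\epsilon^{-q}$ in [1, Theorem 4], but the explicit constant given there fails when the denominators involve cancellation. Minimize $z_1/(z_1+100z_2-100z_3)$ subject to $1\le z_1\le2$ and $z_2=z_3=1$, with $\epsilon=1/8$. The stated bound is $7$ iterations. Here $F\equiv1$, $S^0=[1/2,1]$, and the reduction removes nothing. On an interval of length at least $1/200$, the relaxation admits $z_1=1$, so $LB\le\underline s$. Covering $[1/2,3/4]$ therefore takes more than $50$ discarded intervals.

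## 3. Rigidity, error bound, and complexity

We use three published results.

**(H)** For a fixed coefficient matrix, the distance from a point to the nonempty solution set of a linear system is at most a constant times the constraint violation. The constant is independent of the right-hand side [18].

**(L)** Consider a consistent system of $n_2$ equations and weak inequalities of degree at most two in $n_1$ variables. On any compact set, the distance to its solution set is at most $C\psi^{1/L}$, where $\psi$ is the total violation and $L=6^{n_1+n_2}$. This is a weakened form of [16, Corollary 3.8]; see also [17, (2.7)].

**(Y)** A bounded semialgebraic set of dimension $a$ is covered by $O(\eta^{-a})$ cubes of side $\eta$ [19, Chapter 5].

We also use an elementary fact.

**(V)** If $\varphi$ is Lipschitz on a $\nu$-dimensional polytope $P$, then $\{\varphi\le\eta\}$ is covered by $O(\eta^{-\nu}\operatorname{vol}_\nu\{\varphi\le C\eta\})$ cubes of side $\eta$.

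To see this, take a maximal $\eta$-separated subset of $\{\varphi\le\eta\}$. The open balls of radius $\eta/2$ about its points meet $P$ in disjoint subsets of $\{\varphi\le C\eta\}$, each of volume at least $c\eta^\nu$.

### 3.1. Rigidity of the ratios

For a polytope $P\subseteq\Lambda$, let $\nabla_PF$ be the gradient of $F$ along the affine hull of $P$.

**Theorem 3.** Let $P\subseteq\Lambda$ be a polytope on which $g$ is injective, and let $D>0$. There are numbers $\tau_1,\dots,\tau_q$ with the following property. For small $\eta>0$, the set $Y_\eta$ of points $z\in P$ such that

$$\|\nabla_PF(z)\|\le\eta\quad\text{and}\quad|r_m(z)-\tau_m|>\eta^{1/2}\ \text{ for more than }40D\text{ indices }m$$

is covered by $O(\eta^{D-q})$ cubes of side $\eta$.

*Proof.* Let $\nu=\dim P$ and $p=q-\nu$. If $P$ is a point, let $\tau_m$ be the value of $r_m$ there. Otherwise choose a set $I$ of $\nu$ indices such that $y_i=g_i(z)$, $i\in I$, are affine coordinates on $P$. They are bounded above and away from zero. Write $h_i=a_i+\sum_{j\in I}B_{ij}y_j$ for $i\in I$. Then

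$$\frac{\partial F}{\partial y_k}=\Gamma_k(y)+w_k(y),\qquad \Gamma_k(y)=\sum_{i\in I}\frac{B_{ik}}{y_i}-\frac{h_k(y)}{y_k^2},\tag{3}$$

where $w$ is the gradient of $\sum_{m\notin I}r_m$. The vector $w(y)$ is bounded. It lies in the span of the constant vectors $\nabla h_m,\nabla g_m$, $m\notin I$, which has dimension at most $2p$.

Let $t\ge0$ be the largest order of a nonsingular submatrix $B[I_1,I_2]$ whose row set $I_1$ and column set $I_2$ are **disjoint**. Fix such a submatrix.

*Case 1: $t+p\ge3D$.* We cover the whole set $X_\eta=\{\|\nabla_PF\|\le\eta\}$, so any $\tau$ will do. If $t=0$, the trivial bound $O(\eta^{p-q})$ suffices. Let $t\ge1$. Up to sign, the Jacobian of $(\Gamma_k)_{k\in I_1}$ with respect to $(y_j)_{j\in I_2}$ is

$$J(y)=\det\big(B_{kj}y_k^{-2}+B_{jk}y_j^{-2}\big)_{k\in I_1,\,j\in I_2}.$$

Fix the coordinates outside $I_2$. By (3), the map $y_{I_2}\mapsto\Gamma_{I_1}(y)$ sends the corresponding slice of $X_\eta$ into the $C\eta$-neighborhood of a bounded part of a subspace of dimension at most $2p$. This neighborhood has volume $O(\eta^{t-2p})$. The map is rational of bounded degree, so Bézout's theorem uniformly bounds the number of regular preimages of a point. The area formula and Fubini's theorem give

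$$\int_{X_\eta}|J|\,dy=O(\eta^{t-2p}).\tag{4}$$

Now fix the coordinates outside $I_1$. For $k\in I_1$, the variable $u_k=y_k^{-2}$ occurs only in row $k$. Hence $J$ is affine in each $u_k$, and the coefficient of $\prod_{k\in I_1}u_k$ is $\det B[I_1,I_2]\ne0$. On a bounded interval, $\int|\lambda u+\lambda'|^{-1/2}du\le C|\lambda|^{-1/2}$ uniformly in $\lambda'$. Integrating the $u_k$ one at a time, and then the other coordinates, gives $\int_P|J|^{-1/2}dy<\infty$. By Hölder's inequality and (4),

$$\operatorname{vol}X_\eta\le\Big(\int_{X_\eta}|J|\Big)^{1/3}\Big(\int_P|J|^{-1/2}\Big)^{2/3}=O(\eta^{(t-2p)/3}).$$

By (V), the number of cubes needed is $O(\eta^{-q+(t+p)/3})=O(\eta^{D-q})$.

*Case 2: $t+p<3D$.* We first show that $B$ is diagonal plus low rank, a known fact of linear algebra (compare [20]). Put $I_3=I\setminus(I_1\cup I_2)$. The matrix

$$B[I_3,I_3]-B[I_3,I_2]\,B[I_1,I_2]^{-1}B[I_1,I_3]$$

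is diagonal, because a nonzero entry $(k,j)$ with $k\ne j$ would make $B[I_1\cup\{k\},I_2\cup\{j\}]$ nonsingular. Let $\tau_k$, $k\in I_3$, be its diagonal entries, and set all other $\tau_m$ to zero. Put $\widetilde B=B-\operatorname{diag}(\tau_i)_{i\in I}$. Deleting the rows $I_2$ and the columns $I_1$ from $\widetilde B$ leaves a matrix of rank $t$. Thus $\operatorname{rank}\widetilde B\le3t$.

Define $\widetilde h=a+\widetilde By$ and $\chi=\widetilde B^{T}(1/y_i)_{i\in I}+w$. Then

$$\widetilde h_k=y_k(r_k-\tau_k),\qquad \frac{\partial F}{\partial y_k}=\chi_k-\frac{\widetilde h_k}{y_k^2}.\tag{5}$$

The pair $(\chi,\widetilde h)$ ranges over a bounded part of an affine space of dimension at most $6t+2p$. Cover this part by $O(\eta^{-6t-2p})$ cubes of side $\eta$. Classify the points of $Y_\eta$ by a cube containing $(\chi,\widetilde h)$ and by the set

$$I'=\{k\in I\mid |r_k-\tau_k|>\eta^{1/2}\},$$

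which has more than $40D-p$ elements.

If $y,y'$ lie in one class and $k\in I'$, then (5) gives

$$|\widetilde h_k(y)|\,\big|y_k^{-2}-(y'_k)^{-2}\big|\le C\eta,\qquad |\widetilde h_k(y)|\ge c\eta^{1/2}.$$

Hence $|y_k-y_k'|\le C\eta^{1/2}$, and the class is covered by $O(\eta^{-\nu+|I'|/2})$ cubes. The total over all classes is $O(\eta^{-q+20D-6t-3p/2})$. This is $O(\eta^{D-q})$, since $6t+3p/2<18D$. □

### 3.2. Error bound when few ratios vary

The next statement is a routine consequence of (L). We need its exponent to depend only on the number of nonconstant ratios.

**Theorem 4.** Let $Q\subseteq\Lambda$ be a polytope that meets $Z^*$ and on which at most $K$ ratios are nonconstant. Then, with $L=6^{6K+2}$,
$$\operatorname{dist}(z,Z^*)\le C(F(z)-v)^{1/L}\qquad(z\in Q).$$

*Proof.* The case $K=0$ is trivial. Otherwise write $F=F_0+r_1+\dots+r_K$ on $Q$, with $F_0$ constant, and put $\pi(z)=(h_m(z),g_m(z))_{m\le K}$. Triangulate $\pi(Q)\subset R^{2K}$. Each simplex $T$ is described by at most $2K+1$ linear equations and inequalities. Consider the system

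$$(x_m,y_m)_{m\le K}\in T,\qquad x_m=t_my_m\ \ (m\le K),\qquad F_0+\sum_{m\le K}t_m=v.$$

It has $3K$ variables and at most $3K+2$ constraints.

If it is inconsistent, then $F-v\ge c$ on $Q\cap\pi^{-1}(T)$, and the claim holds there. Otherwise let $z\in Q\cap\pi^{-1}(T)$. The point $(\pi(z),r_1(z),\dots,r_K(z))$ has violation $F(z)-v$. By (L), $\pi(z)$ is within $C(F(z)-v)^{1/L}$ of a point of $T$ whose fiber in $Q$ consists of minimizers. Applying (H) to that fiber proves the claim. □

### 3.3. Complexity in terms of the optimal set

**Theorem 5.** Every instance satisfies $N(\epsilon)=O(\epsilon^{-\alpha})$ with
$$\alpha=q-\frac{\ln(1+\kappa)}{2000},\qquad\kappa=q-\dim g(Z^*).$$

*Proof.* By Theorem 2 it suffices to prove $M(\delta)=O(\delta^{-\alpha})$. This is clear for $\kappa=0$. Let $\kappa\ge1$ and put $D=\ln(1+\kappa)/1000$.

Given $z\in E_\delta$, choose $z'\in\Lambda$ minimizing $F(z')+\|g(z')-g(z)\|^2$. This function is affine on each fiber of $g$, so we may take $z'$ to be a vertex of its fiber in $\Lambda$. Let $P$ be the face of $\Lambda$ containing $z'$ in its relative interior. Then $g$ is injective on $P$, for otherwise $z'$ would be the midpoint of a segment in its fiber. Comparison with $z$ and the first-order condition along $P$ give

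$$z'\in E_\delta,\qquad\|g(z')-g(z)\|\le\delta^{1/2},\qquad\|\nabla_PF(z')\|\le\eta:=C\delta^{1/2}.$$

Apply Theorem 3 to each of the finitely many possible faces $P$.

First consider the points $z$ for which $z'\in Y_\eta$. Their images $g(z)$ lie in $O(\eta^{D-q})$ cubes of side $\eta$, and hence in $O(\delta^{-q+D/2})$ cubes of side $\delta$.

For every other $z$ there is an index set $G$, omitting at most $40D$ indices, such that $|r_m(z')-\tau_m|\le\eta^{1/2}$ for $m\in G$. Put
$$Q=\{x\in P\mid h_m(x)=\tau_mg_m(x),\ m\in G\}.$$
If $Q\cap Z^*=\emptyset$, then $F-v+\sum_{m\in G}|r_m-\tau_m|$ has a positive minimum on $P$. So for small $\delta$ only pairs $(P,G)$ with $Q\cap Z^*\ne\emptyset$ occur. By (H), some $z''\in Q$ is within $C\delta^{1/4}$ of $z'$, and therefore $F(z'')\le v+C\delta^{1/4}$.

At most $40D$ ratios vary on $Q$, and $6^{240D+2}\le36\sqrt{1+\kappa}$. Theorem 4 now yields

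$$\operatorname{dist}(g(z),g(Z^*))\le C\zeta,\qquad\zeta=\delta^{1/(144\sqrt{1+\kappa})}.$$

By (Y), these images are covered by $O(\zeta^{\kappa-q}(\zeta/\delta)^q)=O(\delta^{-q}\zeta^\kappa)$ cubes of side $\delta$. Since $\kappa/\sqrt{1+\kappa}\ge\ln(1+\kappa)$, we have $\zeta^\kappa\le\delta^{D/2}$. Hence $M(\delta)=O(\delta^{-q+D/2})$, as required. □

### 3.4. Complexity under strict complementarity

Let $z^*$ be a minimizer, and let $P$ be the face containing it in its relative interior. We call $z^*$ *strictly complementary* if $P$ is exactly the set of minimizers of $\nabla F(z^*)^Tz$ over $\Lambda$. Let $U$ be the direction space of $P$, and let $U_0$ be the kernel of the Hessian of $F|_P$ at $z^*$. Put $\nu=\dim U$ and $\nu_0=\dim U_0$. We call $z^*$ *nondegenerate* if $\nu_0=0$.

**Theorem 6.** If the minimizer is unique and strictly complementary, then
$$M(\delta)=O(\delta^{-(\nu+\nu_0)/2}),\qquad\nu\le q-1,\qquad\nu_0\le4q/5.$$
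Hence the exponent is at most $9q/10-1/2$. It is at most $(q-1)/2$ if the minimizer is also nondegenerate.

*Proof.* By (H), $\nabla F(z^*)^T(z-z^*)\ge c\operatorname{dist}(z,P)$ on $\Lambda$. Let $z\in\Lambda$ be near $z^*$, and let $z'$ be its projection on $P$. Continuity of $\nabla F$ gives $F(z)-F(z')\ge(c/2)\|z-z'\|$. Thus, for small $\delta$, the set $E_\delta$ lies within $C\delta$ of $E_\delta\cap P$.

Near $z^*$, the function $F$ is uniformly strongly convex on the slices of $P$ orthogonal to $U_0$. Since $F\ge v$, each slice meets $E_\delta$ in a set of diameter $O(\delta^{1/2})$. So $\operatorname{vol}_\nu(E_\delta\cap P)=O(\delta^{(\nu-\nu_0)/2})$, and (V) gives the bound on $M$.

Define linear forms $\beta_m,\rho_m$ on $U$ by
$$1+\beta_m(u)=\frac{g_m(z^*+u)}{g_m(z^*)},\qquad\rho_m(u)=\frac{h_m(z^*+u)-r_m(z^*)g_m(z^*+u)}{g_m(z^*)}.$$
Then

$$F(z^*+u)-v=\sum_m\frac{\rho_m(u)}{1+\beta_m(u)},\tag{6}$$

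and stationarity gives $\sum_m\rho_m=0$. If $\beta_1(u)=\dots=\beta_q(u)$, then $F$ is constant along $u$, so $u=0$ by uniqueness. Therefore $\nu\le q-1$, and the $\beta_m$ span the dual of $U$.

On $U_0$ the quadratic term of (6) vanishes. By minimality, so does the cubic term:

$$\sum_m\rho_m\beta_m^2=0\quad\text{on }U_0.\tag{7}$$

Choose coordinates $x_i=\beta_i$, $i\in I$, on $U_0$, and write $\rho_i=\sum_jB_{ij}x_j$ for $i\in I$. Let $T\subseteq U_0$ be the common kernel of all $\rho_m,\beta_m$ with $m\notin I$. Then $\dim T\ge\nu_0-2(q-\nu_0)$. Differentiating (7) along $u\in T$ and comparing coefficients gives

$$B_{ij}u_i+B_{ji}u_j=0\ \ (i\ne j),\qquad\rho_i(u)=-2B_{ii}u_i.\tag{8}$$

Group the coordinates that do not vanish identically on $T$ into classes of forms proportional on $T$. If $i$ is alone in its class, the first relation in (8) forces $B_{ij}=0$ for all $j\ne i$. Then $\rho_i(u)=B_{ii}u_i$, and the second relation gives $\rho_i=0$ on $T$.

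There are at most $\nu_0/2$ other classes. If $\dim T>\nu_0/2$, some nonzero $u\in T$ vanishes on all of them. By (8), every $\rho_m(u)$ is then zero, which contradicts uniqueness by (6). Thus $3\nu_0-2q\le\nu_0/2$, that is, $\nu_0\le4q/5$. Theorem 2 gives the bounds on the exponent. □

## 4. Worst-case examples

The proof of Theorem 5 suggests the shape of a hard instance. Most ratios should be constant on a large nearly optimal set, and a few others should make that set shrink very slowly. For the second task we realize, with affine ratios, the repeated squaring used in classical examples for Łojasiewicz inequalities (see [17, Example 1]).

For $x,u\in[0,1/4]$, define

$$G(x,u)=\frac{1/2}{1-x}+\frac{1/2}{1+x}+\frac{(3-2u)/2}{1-u}+\frac{3(3-2u)/2}{3-u}-\frac{4-2u}{2-u-x}-\frac{4-2u}{2-u+x}.$$

Put $a=1-x^2$, $a'=(1-u)(3-u)$ and $\omega=3-2u$. Adding the terms in pairs gives

$$G=\frac1a+\frac{\omega^2}{a'}-\frac{(1+\omega)^2}{a+a'}=\frac{W(x,u)^2}{aa'(a+a')},\qquad W(x,u)=(3-2u)x^2-u(2-u).\tag{9}$$

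The last denominator exceeds $1$. Also $W(x,0)=3x^2$ and $W(x,2x^2)=-x^2$. So for each $x$ there is $\phi(x)\in[0,2x^2]$ with $G(x,\phi(x))=0$.

**Problem 1.** For $32\le\kappa\le q$, put $k=\lfloor\log_2(1+\kappa)\rfloor$, $q'=q-6k-1$ and $\kappa'=\kappa-6k-1\ge1$. With $x_{k+1}=0$, consider

$$\begin{cases}\min\ \sum\limits_{i=1}^kG(x_i,x_{i+1})+\sum\limits_{m=1}^{q'}\dfrac{p_m}{y_m}+2\sum\limits_{m=1}^{q'}w_m\\ \text{s.t.}\ \ 0\le x_i\le1/4\ \ (i\le k),\qquad|p_m|\le w_m\le1\ \ (m\le q'),\\ \qquad1\le y_m\le1+x_1\ \ (m\le\kappa'),\qquad1\le y_m\le2\ \ (\kappa'<m\le q').\end{cases}$$

The last sum counts as one ratio with denominator $1$, so there are $q$ ratios.

**Theorem 7.** Let $0\le\kappa\le q$ be integers, and put $\alpha=q-12\ln(1+\kappa)$.

**(i)** There is an instance with rational data, $q$ ratios and $\dim g(Z^*)=q-\kappa$ on which $N(\epsilon)+1\ge c\epsilon^{-\alpha}$ for small $\epsilon$, under every rectangular branching rule. If $\kappa=q$, its minimizer is unique.

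**(ii)** Let $\kappa\ge32$ and consider Problem 1. Cover $g(\Lambda)$ by closed cells of arbitrary shape. Suppose that for each cell $\mathcal C$ there are convex functions $\psi_1,\dots,\psi_q$ of two variables such that, for all $z\in\Lambda$ with $g(z)\in\mathcal C$,

$$\psi_m(h_m(z),g_m(z))\le r_m(z)\ \ (m\le q),\qquad\sum_m\psi_m(h_m(z),g_m(z))\ge v-\epsilon.$$

Then, for small $\epsilon$, there are at least $c\epsilon^{-\alpha}$ cells.

*Proof.* (i) If $\kappa\le31$, take $F=\sum_my_m/y_m$ on $[1,2]^{q-\kappa}\times\{1\}^\kappa$. Conditions (a) and (b) hold, $M(\epsilon)\ge\epsilon^{\kappa-q}$, and $\kappa\le12\ln(1+\kappa)$. So Theorem 2 applies.

Otherwise take Problem 1. We have $G\ge0$ and $p_m/y_m+2w_m\ge w_m\ge0$. By (9), the sum of the $G$ terms vanishes only if $x_k=0$, then $x_{k-1}=0$, and so on. Hence $v=0$, and $Z^*$ is given by $x=p=w=0$ and $y_m=1$ for $m\le\kappa'$. Exactly $q'-\kappa'=q-\kappa$ coordinates $y_m$ remain free. Condition (b) holds because the numerator $p_1$ has minimum $-1$.

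Put $t=\frac12\epsilon^{1/2^{k+1}}$, $x_1=t$, and $x_{i+1}=\phi(x_i)$ for $i<k$. Then $2x_{i+1}\le(2x_i)^2$, and so

$$\sum_iG(x_i,x_{i+1})=G(x_k,0)\le9x_k^4\le(2t)^{2^{k+1}}=\epsilon.$$

With this $x$ and $p=w=0$, every $y$ in the box
$$\Omega=[1,1+t]^{\kappa'}\times[1,2]^{q'-\kappa'}$$
gives a point of $E_\epsilon$. Since $\kappa'<2^{k+1}$, we have $\operatorname{vol}\Omega\ge c\epsilon$. Therefore $M(\epsilon)\ge c\epsilon^{1-q'}$. Finally, $q'-1=q-6k-2\ge q-8k\ge\alpha$, and Theorem 2 proves (i).

(ii) Fix a cell that meets $g(\Lambda)$. Let $\underline y_m,\overline y_m$ be the extreme values of $y_m$ over the feasible points mapped into it, and let $\psi_m$ be the underestimator of $p_m/y_m$. Changing $p_m$ and $w_m$ does not change $g$. Hence $\psi_m(p,y)\le p/y$ for all $|p|\le1$ and $y\in\{\underline y_m,\overline y_m\}$.

Write $y_m=\lambda\underline y_m+(1-\lambda)\overline y_m$ with $0<\lambda<1$, and put $\theta=\min\{\lambda,1-\lambda\}$. Convexity between $(-\theta/\lambda,\underline y_m)$ and $(\theta/(1-\lambda),\overline y_m)$ gives

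$$\psi_m(0,y_m)\le-\theta\Big(\frac1{\underline y_m}-\frac1{\overline y_m}\Big)\le-\frac14\min\{y_m-\underline y_m,\ \overline y_m-y_m\}.$$

The resulting bound also holds at the endpoints. At each point constructed in (i) that is mapped into the cell, the total underestimation is at most $2\epsilon$. So every $y_m$ is within $8\epsilon$ of $\underline y_m$ or $\overline y_m$. One cell therefore accounts for volume at most $(16\epsilon)^{q'}$ of $\Omega$, and at least $c\epsilon^{1-q'}$ cells are needed. □

The second example shows that nondegeneracy cannot be dropped from the last assertion of Theorem 6.

Let $e_1,\dots,e_6\in R^3$ be unit vectors along the six vertex axes of a regular icosahedron. They satisfy the classical identity $\sum_i(e_i^T\xi)^4=\frac65\|\xi\|^4$ [21]. Let $a_1,\dots,a_{18}$ be the vectors $e_i,-e_i,2e_i$. Give them the weights $\lambda_m=-6\gamma,\,2\gamma,\,\gamma$, respectively, where $\gamma=5/48$. Then

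$$\sum_m\lambda_m(a_m^T\xi)^2=\sum_m\lambda_m(a_m^T\xi)^3=0,\qquad\sum_m\lambda_m(a_m^T\xi)^4=\tfrac32\|\xi\|^4.\tag{10}$$

On $R^{18}\times R^{18}$ consider

$$H(x,y)=\sum_mx_m-\sum_m\frac{x_m}{1+y_m}=\sum_m(x_my_m-x_my_m^2+x_my_m^3-\cdots).$$

Its quadratic part $\mathcal Q=\sum_mx_my_m$ has signature $(18,18)$. We write $\mathcal Q(\cdot,\cdot)$ for the associated symmetric bilinear form. For $\xi\in R^3$ and symmetric $3\times3$ matrices $X$, put

$$\iota(\xi)=(\lambda_ma_m^T\xi,\ a_m^T\xi)_m,\qquad\Phi(X)=(2\lambda_ma_m^TXa_m,\ a_m^TXa_m)_m.$$

Polarizing (10) gives

$$\mathcal Q(\iota(\xi))=0,\qquad\mathcal Q(\iota(\xi),\Phi(X))=0,\qquad\mathcal Q(\Phi(X))=(\operatorname{tr}X)^2+2\operatorname{tr}X^2.\tag{11}$$

The image of $\Phi$ is thus positive definite of dimension $6$. Its $\mathcal Q$-orthogonal complement has signature $(12,18)$ and contains the image of $\iota$, which is totally isotropic of dimension $3$. Hence there is a positive definite subspace $V$ of dimension $9$ that is $\mathcal Q$-orthogonal to both images. Define the $17$-dimensional space

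$$\mathcal U=\{\iota(\xi)+\Phi(Y)+w'\mid\xi\in R^3,\ \operatorname{tr}Y=0,\ w'\in V\}.$$

**Problem 2.** Let $\Omega_0$ be a sufficiently small box about the origin of $\mathcal U$. For nonnegative integers $J,J'$ with $q=18J+J'+1\ge2$, consider

$$\begin{cases}\min\ \sum\limits_{i=1}^JH(u^i)+\sum\limits_{j=1}^{J'}\Big(t_j+\dfrac1{t_j}\Big)\\ \text{s.t.}\ \ u^i\in\Omega_0\ \ (i\le J),\qquad1/2\le t_j\le2\ \ (j\le J').\end{cases}$$

All linear terms are merged into one ratio with denominator $1$, so there are $q$ ratios.

**Theorem 8.** Problem 2 has a unique, strictly complementary minimizer, which is nondegenerate if $J=0$. For small $\epsilon$ and every rectangular branching rule,
$$N(\epsilon)+1\ge c\,\epsilon^{-(q-1)/2-J/4}.$$

*Proof.* Give $\xi$ weight $1$ and $w=\Phi(Y)+w'$ weight $2$. By (10) and (11), the expansion of $H(\iota(\xi)+w)$ has no terms of weight less than $4$. Its part of weight $4$ is

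$$\mathcal Q(w)-2\mathcal Q(w,\Phi(\xi\xi^T))+\tfrac32\|\xi\|^4.$$

Let $X_0$ be the traceless part of $\xi\xi^T$, so that $\operatorname{tr}X_0^2=\frac23\|\xi\|^4$. By (11), the last expression equals

$$\mathcal Q(w')+2\operatorname{tr}\big((Y-X_0)^2\big)+\tfrac16\|\xi\|^4.$$

This is positive unless $\xi=0$ and $w=0$. Weighted homogeneity therefore gives, on a small box $\Omega_0$,

$$c(\|\xi\|^4+\|w\|^2)\le H\le C(\|\xi\|^4+\|w\|^2).\tag{12}$$

So the unique minimizer is $u^i=0$, $t_j=1$. It lies in the relative interior of the feasible set, and is therefore strictly complementary. Some numerator is nonconstant, so condition (b) holds. For $J=0$ the Hessian is positive definite.

Since $H$ vanishes wherever $y=0$, (12) shows that $(x,y)\mapsto y$ is injective on $\mathcal U$. Hence $g$ is injective on the feasible set. The set $E_\delta$ contains a box with $3J$ sides of length $c\delta^{1/4}$ and $14J+J'$ sides of length $c\delta^{1/2}$. Thus $M(\delta)\ge c\delta^{-\alpha}$ with

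$$\alpha=\frac{9J}4+\frac{14J+J'}2=\frac{q-1}2+\frac J4.$$

Theorem 2 completes the proof. □

**Table 1.** Bounds on the worst-case exponent for $q\ge2$, from Theorems 5–8.

| Class of instances | Lower bound | Upper bound |
|---|---|---|
| All instances | $q$ | $q$ |
| Optimal set of codimension $\kappa$ in the outer space | $q-12\ln(1+\kappa)$ | $q-\ln(1+\kappa)/2000$ |
| Unique minimizer | $q-12\ln(1+q)$ | $q-\ln(1+q)/2000$ |
| Unique, strictly complementary minimizer | $\frac{q-1}2+\frac14\lfloor\frac{q-1}{18}\rfloor$ | $\frac{9q}{10}-\frac12$ |
| Unique, strictly complementary, nondegenerate minimizer | $\frac{q-1}2$ | $\frac{q-1}2$ |

## 5. Conclusions

For the algorithm of [1] on fixed instances, an optimal set of codimension $\kappa$ in the outer space lowers the worst-case exponent by $\Theta(\log(1+\kappa))$. In particular, uniqueness of the minimizer guarantees a saving of order $\log q$ and no more. For $\kappa\ge32$, the lower bound survives arbitrary cell shapes in the outer space and the use of convex envelopes of each ratio in its numerator and denominator. A unique, strictly complementary minimizer gives a saving linear in $q$.

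Two gaps remain. We have not optimized the constants in front of the logarithm, and they are far apart. Under uniqueness and strict complementarity, we have located the leading coefficient of the worst-case exponent only between $37/72$ and $9/10$.
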